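# Projection and Contraction Methods with Geometry-Dependent Evaluation Bounds for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of evaluations of $F$ needed to solve a monotone variational inequality in $R^n$. We keep the predictor and the cutting direction of He's projection and contraction methods, and replace the corrector by a center of a log-concave measure. Suppose that $F$ is $L$-Lipschitz in the Euclidean norm, and that a solution is known to lie within distance $r$ of a compact convex set of Gaussian width at most $r\sqrt N/2$. Then $O(N)$ evaluations give a residual $O(Lr/N)$. On the simplex this yields a residual $O(L\sqrt{\log n}\,N^{-3/2})$ and a gap $O(L\log n\,N^{-2})$, in place of the usual order $1/N$. We also obtain bounds for $\ell_p$ balls, $1\le p\le2$, and for every compact convex set in terms of its covering numbers. For simplices and $\ell_p$ balls of dimension at least a constant multiple of $N$, no deterministic method has better exponents. Computing the centers takes additional work, but no values of $F$.

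**Key Words.** Variational inequality, Monotone operator, Projection, Contraction, Gaussian width, Oracle complexity.

**AMS Classification.** 90C33, 90C60, 65K15, 52A40.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$, we look for $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad F(u^*)^T(u-u^*)\ge0,\qquad\forall u\in\Omega. \tag{1}$$

The projection and contraction (PC) methods of He [10] evaluate $F$ twice per iteration. The main theorem of [10] gives a decrease of the squared distance to every solution. For Lipschitz $F$, summing these decreases bounds the best residual in $N$ steps by a multiple of $\|u^0-u^*\|/\sqrt N$. Later work obtained the order $1/N$ for the gap [5], [18] and, by anchoring, for the residual [6], [12], [13], [23]. This order is optimal in high dimension when all that is known about the solution is a Euclidean ball containing it [17], [20], [23].

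Often more is known. The feasible set may be a simplex, or a solution may have bounded $\ell_1$ norm. Our aim is to replace the distance from a starting *point* by the distance from a convex *set* $C$, at a price measured by the size of $C$. Theorem 1 does this for He's estimate, and Theorem 2 for the optimal $1/N$ bounds. If $F$ is $L$-Lipschitz and a solution is known to satisfy $\|u^*\|_p\le R$, with $1\le p\le 2$, the resulting residual after $O(N)$ evaluations is

$$O\big(LR\,(\log 2n)^{1/p-1/2}\,N^{-1/2-1/p}\big).$$

Here $\Omega$ may be unbounded. Theorem 3 shows that the exponent of $N$ is optimal for deterministic methods in high dimension.

We count evaluations of $F$ only. Our iterations are more expensive than He's, and we do not assert that they approach the solution set monotonically. The quantity that contracts is the measure of a localization set.

We assume that (1) is solvable. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $B$, and Lipschitz constants refer to this norm. We write $P_\Omega$ for the projection and $\mathcal N_\Omega$ for the normal cone. For $u\in\Omega$ and $X\subset R^n$, put

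$$\mathrm{res}(u)=\mathrm{dist}\big(0,F(u)+\mathcal N_\Omega(u)\big),\qquad \mathrm{gap}_X(u)=\sup_{z\in X\cap\Omega}F(z)^T(u-z).$$

The residual of [10] satisfies $\|u-P_\Omega[u-\beta F(u)]\|\le\beta\,\mathrm{res}(u)$. The Gaussian width of a compact set $C$ is $w(C)=E\max_{a\in C}Z^Ta$, where $Z$ is standard normal. We use the standard bound $w(C)\le t\sqrt{2\log m}$ for the convex hull of $m$ points of $tB$.

## 2. Some Basic Inequalities

For $u\in R^n$ and $\beta>0$ define, as in [10],

$$v=P_\Omega[u-\beta F(u)],\qquad e=u-v,\qquad d=e-\beta[F(u)-F(v)]. \tag{2}$$

Then $d-\beta F(v)\in\mathcal N_\Omega(v)$, so $v$ solves (1) if $d=0$. With monotonicity we get

$$d^T(v-z)\ge\beta F(v)^T(v-z)\ge\beta F(z)^T(v-z),\qquad\forall z\in\Omega. \tag{3}$$

Taking $z=u^*$ gives He's inequality

$$d^T(u-u^*)\ge e^Td. \tag{4}$$

If $F$ is $L$-Lipschitz and $\beta=1/(2L)$, then $\|d-e\|\le\|e\|/2$. Squaring gives $e^Td\ge\frac12\|d\|^2+\frac38\|e\|^2$, and hence

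$$\|e\|\le2\|d\|,\qquad e^Td\ge\tfrac23\|d\|^2,\qquad e^Td\ge\tfrac{\sqrt3}{2}\|e\|\,\|d\|. \tag{5}$$

Now let $C\subset R^n$ be nonempty, compact and convex, and let $s>0$. Define

$$W_s(C)=(2\pi s^2)^{-n/2}\int_{R^n}\exp\Big(-\frac{\mathrm{dist}(x,C)^2}{2s^2}\Big)dx .$$

This is the Wills functional, after rescaling. It is translation invariant, is at least $1$, and equals $1$ for a point. Let $\mu$ be the probability measure with density proportional to the integrand. It is log-concave because $\mathrm{dist}(\cdot,C)^2$ is convex. Put

$$\Phi(z)=\log W_s(C)+\frac{\mathrm{dist}(z,C)^2}{2s^2}. \tag{6}$$

We use three published results.

* **Grünbaum's inequality** [14, Lemma 5.12]. For a log-concave probability density, every half-space containing the centroid has probability at least $1/\exp(1)$.
* **Šidák's inequality** [21]. For a centered Gaussian measure, the measure of an intersection of slabs $\{y:|a_j^Ty|\le b_j\}$ is at least the product of their measures.
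* **McMullen's inequality** [15], [22]. For every nonempty compact convex $C$,

$$\log W_s(C)\le w(C)/s. \tag{7}$$

**Lemma 1.** (a) *Let $u^j\in R^n$ and $d_j\ne0$ for $0\le j<k$. Suppose that*

$$d_j^T(u^j-z)\ge2s\|d_j\|,\qquad 0\le j<k. \tag{8}$$

*Then $Q=\{x:d_j^T(x-u^j)\le0,\ 0\le j<k\}$ satisfies $\mu(Q)\ge0.95^k\exp(-\Phi(z))$.*

(b) *If $t=\mathrm{dist}(u,C)>0$, then some closed half-space with $u$ on its boundary has $\mu$-measure at most $\exp(-t^2/(2s^2))$.*

*Proof.* (a) Let $S=\{y:|d_j^Ty|\le2s\|d_j\|,\ 0\le j<k\}$. By (8), $z+S\subset Q$. Put $b=z-P_C(z)$, so that $\mathrm{dist}(z+y,C)\le\|y+b\|$. Since $S=-S$ and $\cosh\ge1$,

$$\begin{aligned}W_s(C)\,\mu(Q)&\ge(2\pi s^2)^{-n/2}\int_S\exp\Big(-\frac{\|y+b\|^2}{2s^2}\Big)dy\\ &\ge\exp\Big(-\frac{\|b\|^2}{2s^2}\Big)\,\mathrm{Prob}(sZ\in S).\end{aligned}$$

Each slab defining $S$ has probability greater than $0.95$. Šidák's inequality gives the assertion.

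(b) Let $a=P_C(u)$ and $\theta=(u-a)/t$. If $\theta^T(x-a)\ge0$ and $c\in C$, then $\theta^T(x-c)\ge0$, and so

$$\|x+t\theta-c\|^2\ge\|x-c\|^2+t^2.$$

Thus the density of $\mu$ at $x+t\theta$ is at most $\exp(-t^2/(2s^2))$ times its density at $x$. Integrating over $\theta^T(x-a)\ge0$ proves the bound for the half-space $\{x:\theta^T(x-u)\ge0\}$. □

The next inequality supplies a suitable set $C$ for an arbitrary compact convex set.

**Lemma 2.** *Let $X\subset R^n$ be compact and convex, and let $T\subset X$ be finite with $X\subset T+\varepsilon B$. With $l=\lceil\log_2(n+1)\rceil$,*

$$\log W_s(\mathrm{conv}\,T)\le\log|T|+\frac{l\varepsilon}{s}\sqrt{2\log(2|T|^3)}. \tag{9}$$

*Proof.* For $a,b,c\in T$, the set $([a,b]-c)\cap\varepsilon B$ is empty, a point or a segment. Let $J$ be the convex hull of all these sets. It is the convex hull of at most $2|T|^3$ points of $\varepsilon B$, so

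$$w(J)\le\varepsilon\sqrt{2\log(2|T|^3)}.$$

Each segment $[a,b]$ with $a,b\in T$ lies in $X$, and therefore in $T+J$.

We claim that every convex combination of at most $2^i$ points of $T$ lies in $T+iJ$. This is clear for $i=0$. By induction, a combination of at most $2^{i+1}$ points has the form $\theta(a+y)+(1-\theta)(b+y')$, with $a,b\in T$, $y,y'\in iJ$ and $0\le\theta\le1$. It belongs to $[a,b]+iJ\subset T+(i+1)J$, which proves the claim.

By Carathéodory's theorem, $\mathrm{conv}\,T\subset T+lJ$. The integrand defining $W_s(\mathrm{conv}\,T)$ is therefore at most the sum of those defining $W_s(c+lJ)$, $c\in T$. Hence $W_s(\mathrm{conv}\,T)\le|T|\,W_s(lJ)$, and (7) gives (9). □

Finally, we need the anchored extragradient iteration of [6], [12]. Let $H:R^n\to R^n$ be monotone and $1$-Lipschitz. Starting from $z_0\in\Omega$ and $a_0=0$, set

$$\begin{aligned}y_k&=\frac{kz_k+z_0}{k+1},& \tilde z_k&=y_k-\frac{k}{k+1}a_k,\\ z_{k+1}&=P_\Omega[y_k-H(\tilde z_k)],& a_{k+1}&=y_k-z_{k+1}+H(z_{k+1})-H(\tilde z_k).\end{aligned} \tag{10}$$

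For $k\ge1$ we have $a_k\in H(z_k)+\mathcal N_\Omega(z_k)$. The potential in the following proof is that of [6], [12]. We include the argument because we need a bound in terms of the initial gap.

**Lemma 3.** *If $H(z)^T(z_0-z)\le\eta$ for all $z\in\Omega$, then $\|a_N\|^2\le2\eta/N$ for every $N\ge1$.*

*Proof.* Put $x_k=z_k-z_0$, $p_k=y_k-z_{k+1}$ and $U_k=\frac12k^2\|a_k\|^2+k\,a_k^Tx_k$. The Lipschitz condition at $z_{k+1}$ and $\tilde z_k$ reads

$$\|a_{k+1}-p_k\|\le\Big\|p_k-\frac{k}{k+1}a_k\Big\|.$$

Square this and use $(k+1)p_k=kx_k-(k+1)x_{k+1}$. The result is

$$\tfrac12(k+1)^2\|a_{k+1}\|^2-\tfrac12k^2\|a_k\|^2\le[(k+1)a_{k+1}-ka_k]^T[kx_k-(k+1)x_{k+1}].$$

Consequently, by monotonicity of $H+\mathcal N_\Omega$,

$$U_{k+1}-U_k\le-k(k+1)(a_{k+1}-a_k)^T(x_{k+1}-x_k)\le0.$$

Since $U_0=0$, we obtain

$$\tfrac N2\|a_N\|^2\le a_N^T(z_0-z_N)\le H(z_N)^T(z_0-z_N)\le\eta. \qquad\square$$

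## 3. Methods for Monotone Variational Inequalities

Let $Q$ be a convex set with $\mu(Q)>0$. We call $u$ a *center* of $Q$ if every closed half-space with $u$ on its boundary contains at least a quarter of the $\mu$-measure of $Q$. By Grünbaum's inequality, the centroid of $\mu$ restricted to $Q$ is a center. Choosing the centroid makes the methods below deterministic.

**PC Method with Centering.**
Choose $C$ and $s>0$, and let $Q_0=R^n$. For $k=0,1,\ldots$:

1. Take a center $u^k$ of $Q_k$.
2. Choose $\beta_k>0$ and compute $v^k,e_k,d_k$ from $u^k$ by (2). If $d_k=0$, stop with the solution $v^k$.
3. Set $Q_{k+1}=Q_k\cap\{x:d_k^T(x-u^k)\le0\}$.

Each cut keeps at least a quarter of the measure, so the method is well defined. The number $\beta_k$ may be constant or may come from the linesearch of [10].

**Theorem 1.** *The PC method with centering satisfies $\mu(Q_{k+1})\le\frac34\mu(Q_k)$. If a point $z\in R^n$ satisfies (8) for the first $k$ cuts, then*

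$$k\le5\Phi(z),\qquad \mathrm{dist}(u^k,C)^2\le3s^2(\Phi(z)+1). \tag{11}$$

*In particular, let $u^*$ be a solution and $N>5\Phi(u^*)$. Unless a solution is found in the first $N$ iterations,*

$$\min_{k<N}\frac{e_k^Td_k}{\|d_k\|}<2s. \tag{12}$$

*Proof.* The discarded half-space contains at least a quarter of the measure of $Q_k$, and its boundary has measure zero. This proves the first assertion. By Lemma 1(a),

$$0.95^k\exp(-\Phi(z))\le\mu(Q_k)\le0.75^k.$$

Since $\log(0.95/0.75)>1/5$, we get $k\le5\Phi(z)$.

Let $t=\mathrm{dist}(u^k,C)$, and assume $t>0$. Lemma 1(b) and the definition of a center give $\frac14\mu(Q_k)\le\exp(-t^2/(2s^2))$. Hence

$$\frac{t^2}{2s^2}\le\Phi(z)+0.052k+\log4\le1.26\,\Phi(z)+1.39,$$

which proves (11).

If (12) failed, then (4) would give (8) with $z=u^*$ and $k=N$. This contradicts (11). □

The quantity in (12) is the one controlled by the main theorem of [10]. With the identity metric and unit relaxation, that theorem gives

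$$\sum_k\Big(\frac{e_k^Td_k}{\|d_k\|}\Big)^2\le\|u^0-u^*\|^2.$$

Taking $C=\{a\}$ and $s=2\|a-u^*\|/\sqrt N$ in (12) recovers the resulting bound on the minimum, with starting point $a$, up to a factor $4$. The general metric $G$ of [10] is covered by applying the same argument in the variables $G^{1/2}x$. A larger set $C$ changes the order in $N$.

**Corollary 1.** *Suppose that $C$ contains a solution and $w(C)>0$, and take $s=6w(C)/N$. Unless a solution is found in the first $N$ iterations,*

$$\min_{k<N}\frac{e_k^Td_k}{\|d_k\|}<\frac{12\,w(C)}{N}.$$

*If $F$ is $L$-Lipschitz and $\beta_k=1/(2L)$, then also $\min_{k<N}\|e_k\|<14\,w(C)/N$.*

*Proof.* By (7), $\Phi(u^*)\le N/6$. Apply (12) and (5). □

So far monotonicity has entered only through (4). Theorem 1 and Corollary 1 therefore hold for nonmonotone $F$ too, provided that $u^*\in\Omega$ satisfies the Minty condition $F(v)^T(v-u^*)\ge0$ for all $v\in\Omega$.

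For monotone $F$ we gain more by applying (11) to a whole set of test points and then averaging.

**PC Method with Centering and Anchoring** (for $L$-Lipschitz $F$).
Choose an integer $N\ge25$, a number $r>0$ and a set $C$. Put

$$s=5r/\sqrt N,\qquad K=C+2rB,\qquad\beta=1/(2L).$$

1. Run the PC method with centering, with $\beta_k=\beta$. If it finds a solution, return that point as both $\bar v$ and $\hat u$. Otherwise stop at the first $k$ for which no $z\in K$ satisfies (8).
2. Choose weights $\lambda_j\ge0$, $0\le j<k$, with sum $1$, such that
$$\sum_j\lambda_j\big[d_j^T(u^j-z)-2s\|d_j\|\big]\le0,\qquad\forall z\in K. \tag{13}$$
Put $\bar v=\sum_j\lambda_jv^j$ and $\bar d=\sum_j\lambda_jd_j$.
3. Perform $N$ steps of (10) with $H=\beta F-\bar d$ and $z_0=\bar v$. Return $\bar v$ and $\hat u=z_N$.

The weights exist by the minimax theorem, since $K$ is compact and convex and at each $z\in K$ one of the brackets in (13) is negative. Neither the stopping test nor the choice of weights needs new values of $F$.

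**Theorem 2.** *Let $F$ be monotone and $L$-Lipschitz on $R^n$. Suppose that, for some solution $u^*$,*

$$\log W_s(C)\le N/10,\qquad\mathrm{dist}(u^*,C)\le r. \tag{14}$$

*Then the PC method with centering and anchoring evaluates $F$ at most $4N$ times and returns $\bar v,\hat u\in\Omega$ with*

$$\mathrm{gap}_K(\bar v)\le\frac{75Lr^2}{N},\qquad\mathrm{res}(\hat u)\le\frac{130Lr}{N}. \tag{15}$$

*The first condition in (14) holds whenever $w(C)\le r\sqrt N/2$.*

*Proof.* The last assertion follows from (7). For $z\in K$ we have

$$\Phi(z)\le\frac N{10}+\frac{2r^2}{s^2}=0.18N.$$

By (11), no $z\in K$ satisfies (8) with $k=N$. Step 1 therefore ends after at most $N$ iterations, and Steps 1 and 3 use at most $2N$ evaluations each. If Step 1 finds a solution, (15) is clear. Assume that it does not.

For every $j<k$, some point of $K$ satisfies (8) for the first $j$ cuts. By (11) and $N\ge25$,

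$$\mathrm{dist}(u^j,C)^2\le\frac{75r^2}{N}(0.18N+1)\le25r^2. \tag{16}$$

Define

$$A(z)=\sum_j\lambda_jd_j^T(v^j-z),\qquad \tau=\sum_j\lambda_j\|d_j\|.$$

The function $A$ is affine with gradient $-\bar d$. By (3),

$$\beta F(z)^T(\bar v-z)\le A(z),\qquad\forall z\in\Omega. \tag{17}$$

In particular $A(u^*)\ge0$. Substitute $u^j=v^j+e_j$ in (13). By (5) and convexity of the square,

$$A(z)\le2s\tau-\tfrac23\tau^2\le\tfrac32s^2,\qquad\forall z\in K. \tag{18}$$

Inequalities (17) and (18) give $\mathrm{gap}_K(\bar v)\le3Ls^2$, which is the first bound in (15).

Since $u^*+rB\subset K$ and $A(u^*)\ge0$, inequality (18) also gives

$$\tau\le3s,\qquad\|\bar d\|\le\frac{3s^2}{2r}=\frac{37.5\,r}{N}. \tag{19}$$

By (5), $\sum_j\lambda_j\|e_j\|\le2\tau\le6s\le6r$. Together with (16), this shows that $\mathrm{dist}(\bar v,C)\le11r$, and so $\mathrm{dist}(\bar v,K)\le9r$. By (18) and (19),

$$A(\bar v)\le\tfrac32s^2+9r\|\bar d\|\le15s^2.$$

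Because $A(z)=A(\bar v)+\bar d^T(\bar v-z)$, inequality (17) now becomes

$$H(z)^T(\bar v-z)\le15s^2,\qquad\forall z\in\Omega.$$

Lemma 3 yields $\|a_N\|\le\sqrt{750}\,r/N<27.5\,r/N$. Finally,

$$(a_N+\bar d)/\beta\in F(\hat u)+\mathcal N_\Omega(\hat u),$$

so $\mathrm{res}(\hat u)\le2L(27.5+37.5)\,r/N$. □

For a compact set $X$, let $\varepsilon_N(X)$ be the least $\varepsilon$ such that $X\subset T+\varepsilon B$ for some $T\subset X$ with $\log|T|\le N/20$.

**Corollary 2.** *Let $F$ be monotone and $L$-Lipschitz, and let $N\ge25$. Let $X$ be a given compact convex set, with more than one point, that contains a solution. Then $4N$ evaluations suffice to obtain*

$$\mathrm{gap}_X(\bar v)\le75Lr^2/N,\qquad\mathrm{res}(\hat u)\le130Lr/N$$

*for each of the following values of $r$:*

(a) $r=2w(X)/\sqrt N$;

(b) $r=R\,(8\log(2n)/N)^{1/p-1/2}$, *if $X=\{u:\|u\|_p\le R\}$ and $1\le p\le2$;*

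(c) $r=3\lceil\log_2(n+1)\rceil\,\varepsilon_N(X)$.

*Proof.* In each case we find $C$ with $X\subset C+rB$ and $\log W_s(C)\le N/10$, and apply Theorem 2.

(a) Take $C=X$.

(b) Put $\theta=N/(8\log2n)$ and $t=R\theta^{-1/p}$. For $u\in X$, the coordinates of modulus greater than $t$ have $\ell_1$ norm at most $R^pt^{1-p}=R\theta^{1-1/p}$. The remaining coordinates have Euclidean norm at most $R^{p/2}t^{1-p/2}=r$. Let $C$ be the $\ell_1$ ball of radius $R\theta^{1-1/p}$. Then $X\subset C+rB$ and

$$w(C)\le R\theta^{1-1/p}\sqrt{2\log2n}=r\sqrt N/2.$$

(c) Take $C=\mathrm{conv}\,T$, where $T$ attains $\varepsilon_N(X)$. Since $N\ge25$, we have $2\log(2|T|^3)\le0.36N$. Lemma 2 gives $\log W_s(C)\le0.05N+0.04N$. □

For the standard simplex $\Omega=X\subset R^n$, $n\ge2$, we have $w(X)\le\sqrt{2\log n}$. Part (a) then gives

$$\mathrm{gap}_\Omega(\bar v)\le\frac{600\,L\log n}{N^2},\qquad\mathrm{res}(\hat u)\le\frac{370\,L\sqrt{\log n}}{N^{3/2}}. \tag{20}$$

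Part (b) places no restriction on $\Omega$. It applies, for example, to monotone equations and complementarity problems with a solution in a known $\ell_p$ ball.

## 4. Optimality of the Exponents

In this section a method may evaluate $F$ at arbitrary points of $R^n$ and perform any other computation. We adapt the tridiagonal construction and the resisting oracle used in [17], [20]. An added penalty term prevents the normal cone from canceling the residual.

**Theorem 3.** *Let $M=2N+4$ and $b>0$. Let $Y\subset\Omega$ be compact and convex, with diameter at most $5b$. Suppose that there is an $M\times n$ matrix $E$ with orthonormal rows such that $EY$ contains $\{y\in R^M:\|y\|\le b\}$. Consider a deterministic method that evaluates $F$ at most $N$ times and returns $\hat u\in\Omega$. For every $L>0$ there is a monotone $L$-Lipschitz mapping $F$, with a zero in $Y$, for which*

$$\mathrm{gap}_Y(\hat u)\ge\frac{Lb^2}{8(N+3)},\qquad\mathrm{res}(\hat u)\ge\frac{Lb}{48(N+3)}. \tag{21}$$

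*Proof.* We may assume that the method makes exactly $N$ evaluations. Let $m$ be the even number in $\{N+2,N+3\}$. For orthonormal $f_1,\ldots,f_m\in R^M$, to be chosen below, define

$$Sf_i=\tfrac12(f_{i+1}-f_{i-1}),\qquad f_0=f_{m+1}=0,$$

and let $S$ vanish on the orthogonal complement of their span. Then $S^T=-S$ and $\|S\|\le1$. Put

$$y^*=-\frac{b}{\sqrt{2m}}(f_2+f_4+\cdots+f_m).$$

We have $\|y^*\|=b/2$ and $Sy^*=bf_1/(2\sqrt{2m})$. The mapping

$$F(x)=\frac L2\big[E^TS(Ex-y^*)+x-P_Y(x)\big]$$

is monotone and $L$-Lipschitz, because $I-P_Y$ is monotone and nonexpansive. It vanishes at every $x\in Y$ with $Ex=y^*$.

Choose $f_1$ arbitrarily. When the method asks for $F(x^j)$, $1\le j\le N$, choose $f_{j+1}$ orthogonal to $f_1,\ldots,f_j$ and to $Ex^1,\ldots,Ex^j$. All later $f_i$ will also be orthogonal to $Ex^j$. Hence $F(x^j)$ is determined by $f_1,\ldots,f_{j+1}$, and the answer can be given at once. After the method returns $\hat u$, choose the remaining $f_i$ orthogonal to their predecessors, to all $Ex^j$, and to $E\hat u$. Each choice is subject to at most $m+N<M$ orthogonality conditions, so it is possible.

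Let $g=S(E\hat u-y^*)$ and $h=f_1+f_3+\cdots+f_{m-1}$. Since $Sh=f_m/2$ is orthogonal to $E\hat u$, we get $h^Tg=-b/(2\sqrt{2m})$. As $\|h\|=\sqrt{m/2}$, it follows that $\|g\|\ge b/(2m)$.

Choose $z\in Y$ with $Ez=y^*-bg/(2\|g\|)$. By skew-symmetry,

$$F(z)^T(\hat u-z)=-\frac L2(Ez-y^*)^Tg=\frac{Lb}{4}\|g\|\ge\frac{Lb^2}{8m}.$$

This proves the first bound in (21).

Let $t=\mathrm{dist}(\hat u,Y)$ and $\xi\in F(\hat u)+\mathcal N_\Omega(\hat u)$. Then

$$\begin{aligned}(t+5b)\|\xi\|&\ge\xi^T(\hat u-z)\ge F(\hat u)^T(\hat u-z)\\&=F(z)^T(\hat u-z)+\frac L2(\hat u-P_Y(\hat u))^T(\hat u-z)\ge\frac{Lb^2}{8m}+\frac{Lt^2}{2}.\end{aligned}$$

If $t\le b$, this gives $\|\xi\|\ge Lb/(48m)$. If $t>b$, it gives $\|\xi\|\ge Lb/12$. □

**Corollary 3.** *Consider deterministic methods with $N\ge1$ evaluations and monotone $L$-Lipschitz mappings. There is an absolute constant $c>0$ for which the following hold.*

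(a) *Let $1\le p\le2$, $n\ge2N+4$ and $X=\{u:\|u\|_p\le R\}\subset\Omega$. Over problems with a solution in $X$, the worst-case values of $\mathrm{gap}_X$ and $\mathrm{res}$ are at least $cLR^2N^{-2/p}$ and $cLRN^{-1/2-1/p}$, respectively.*

(b) *Let $\Omega$ be the standard simplex and $n\ge4N+8$. The worst-case values of $\mathrm{gap}_\Omega$ and $\mathrm{res}$ are at least $cLN^{-2}$ and $cLN^{-3/2}$, respectively.*

*Proof.* (a) Let $E$ select the first $M$ coordinates. Let $Y$ be the Euclidean ball of radius $b=RM^{1/2-1/p}$ in these coordinates. Hölder's inequality gives $Y\subset X$, and Theorem 3 applies.

(b) Put $b=1/\sqrt{2M}$, $Y=\Omega\cap\frac52bB$ and $(Ex)_i=(x_i-x_{M+i})/\sqrt2$. Given $\|y\|\le b$, set

$$\theta=\frac{1-\sqrt2\|y\|_1}{2M},\qquad x_i=\sqrt2\max(y_i,0)+\theta,\qquad x_{M+i}=\sqrt2\max(-y_i,0)+\theta$$

for $1\le i\le M$, and let the other coordinates be zero. Then $0\le\theta\le1/(2M)$, $x\in\Omega$, $Ex=y$ and $\|x\|\le(\sqrt2+1)b$. Hence $x\in Y$, and Theorem 3 applies. □

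In these dimensions, Corollary 2(b) and (20) are thus optimal up to their logarithmic factors. We do not claim that Corollary 2(c) is optimal for every $X$.

## 5. Relationship to Some Earlier Methods

The predictor (2) and inequality (4) are He's [10]. His corrector moves the current point toward the half-space given by (4), and progress is measured by a squared distance. Theorem 1 measures progress by $\mu(Q_k)$. The initial squared distance is replaced by

$$2s^2\Phi(u^*)=\mathrm{dist}(u^*,C)^2+2s^2\log W_s(C).$$

When $C$ is a point, Theorem 2 has the order of the known gap bounds [5], [18] and residual bounds [6], [12], [13], [23]. On the simplex those bounds remain of order $1/N$, as does the entropy version of [18]. Cutting-plane methods with accuracy certificates [19] converge geometrically, but their guarantees require at least order $n$ evaluations. The estimates (20) improve on both by a power of $N$ when $N$ lies between two fixed powers $n^{\alpha}$ and $n^{\alpha'}$, $0<\alpha<\alpha'<1$, and $n$ is large. For matrix games, rates better than $1/N$ were obtained in [11], using linearity of $F$ and only an entrywise bound on the matrix. Our result allows nonlinear $F$ but uses the Euclidean Lipschitz constant. We know of no earlier bounds of the orders (20) for general monotone mappings.

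Several ingredients come from other work. Centers computed by sampling are used in [3], and centers of log-concave priors in [7]. Extragradient steps are used to produce deep cuts under the Minty condition in [1]. The weights in (13) form an accuracy certificate in the sense of [19]. The density of $\mu$ is the normalized maximum likelihood density studied in [16], where the Wills functional is related to covering numbers and Gaussian widths. Mean width serves as a potential for nested convex sets in [4], and the repeated averaging in Lemma 2 is in the spirit of [2].

For convex minimization, Guzmán [8] asked whether a feasible set smaller than the Euclidean ball permits faster rates; lower bounds are given in [9]. We recall recent preprints, by Martínez-Rubio, Guzmán and coauthors, that answer this question, although we cannot give exact references. We claim no novelty for minimization, or for the principle that a small set admits few deep cuts. The contribution here is the gap and residual bounds for monotone variational inequalities, including unbounded $\Omega$ and the covering-number form, together with the matching exponents of Section 4.

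The centers need not be exact centroids. A one-dimensional log-concave density of variance $1$ is bounded by $1$ [14, Lemma 5.5]. Hence every point within distance $0.1$ of the centroid, in the norm defined by the inverse covariance matrix, is a center. By Markov's inequality, the mean of at least $100n/\delta$ independent samples has this property with probability at least $1-\delta$. Sampling methods for log-concave densities [14] need only the stored cuts and distances to $C$. In Corollary 2(b), $C$ is an $\ell_1$ ball and these distances are easy to compute. In Corollary 2(c), $C$ may have exponentially many vertices. We make no claim about arithmetic cost, and it remains open whether the exponents in (20) can be reached with iterations as cheap as those of [10].
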